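# Privatizing Every Estimator for Gaussian Data, and High-dimensional Regression with Arbitrary Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Kifer, Smith and Thakurta (2012) asked whether private algorithms for high-dimensional regression can match the best nonprivate ones. For Gaussian data we show that they can, whatever the best algorithm is, up to a constant factor in error and a factor $\tilde O(1/\epsilon)$ in sample size.

(a) Take any algorithm that estimates a $d$-dimensional parameter of a Gaussian distribution from $n$ samples, with success probability $2/3$. Using it only as a black box, we build a polynomial-time $(\epsilon,\delta)$-differentially private algorithm with the same Euclidean error, up to a constant, from $\tilde O((n+\sqrt{nd})/\epsilon)$ samples. Both terms are necessary. Sample-and-aggregate uses $\tilde O(n\sqrt d/\epsilon)$ samples, and that bound is optimal for general distributions.

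The main tool is a recombination theorem: on Gaussian data, every estimator has a version in which, with high probability, no record has much more than average influence.

(b) For structured parameters we remove the dimension altogether. Every $n$-sample algorithm for Gaussian linear regression whose guarantee extends to approximately structured vectors has a private counterpart using $\tilde O(n/\epsilon)$ samples. The structure is arbitrary. The same method gives private sparse PCA for Gaussian data from $\tilde O(s^2\log p)$ samples at constant $\epsilon$, where the previous bound grows as $s^4$.

## 1. Introduction

**Problem Setting** An estimator $\mathcal A$ reads $n$ independent records from a distribution $P$ on $\mathbb R^p$ and returns a vector in $\mathbb R^d$. All we know about it is that, for the parameter $\theta$ of interest,

$$\Pr_{W\sim P^n}\big[\|\mathcal A(W)-\theta\|\le\alpha\big]\ge 2/3. \tag{1}$$

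How many records does an efficient private algorithm need to reach error $O(\alpha)$?

We study this question when $P$ is Gaussian, with unknown mean and unknown, possibly singular, covariance. This is the standard model for much of high-dimensional statistics. It includes linear regression with Gaussian design and noise, PCA and graphical models. The dimensions $p$ and $d$ may far exceed $n$.

**Differential privacy** Two datasets are *neighbors* if one is obtained from the other by replacing a single record.

**Definition 1 (Dwork et al., 2006)** *An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal M(\mathcal D)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in\mathcal O]+\delta$ for all neighbors $\mathcal D,\mathcal D'$ and all events $\mathcal O$.*

Our algorithms are private for every dataset and every black box $\mathcal A$. Gaussianity and (1) are used only for accuracy. Throughout, $0<\epsilon,\delta\le1$.

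**Related Work** Kifer et al. (2012) began the study of private regression under structural constraints. For $s$-sparse vectors, where about $s\log p$ samples suffice without privacy, their efficient algorithm uses about $s^2\log^2p$. They left open the problem of matching nonprivate performance. Thakurta and Smith (2013), Cai et al. (2021) and Gu and Cai (2026) obtained much better bounds for sparse regression, each with an analysis tied to sparsity and to conditions on the design. Polynomial gaps remain for other structures. For sparse PCA, Kumar et al. (2026) use about $s^4$ samples, against $s^2$ without privacy.

The classical generic method is sample-and-aggregate (Nissim et al., 2007). With a good aggregator (Tsfadia et al., 2022), it turns (1) into a private guarantee at $\tilde O(n\sqrt d/\epsilon)$ samples. Better bounds are known for estimators that are asymptotically normal (Smith, 2011), robust (Hopkins et al., 2023; Asi et al., 2023) or monotone (Brown et al., 2026). Linder et al. (2025) and Steinke and Steinke (2026) save samples for real-valued black boxes at an exponential cost in evaluations. Afzali et al. (2026) study private evaluation of vector-valued black boxes on a given dataset.

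We borrow several ideas.

- Ghazi et al. (2023) used random linear combinations of Gaussian records for private sampling.
- Soloff et al. (2024) showed that bagging bounds the *average* influence of a record on any bounded estimator.
- Our release step combines propose-test-release (Dwork and Lei, 2009) with a fractional version of the hitting-set score of Steinke and Steinke (2026).
- Releasing a sketch and then decoding it appears in Kasiviswanathan and Jin (2016) and Chen et al. (2026). Retraining on privately labeled points appears in Papernot et al. (2017).

### 1.1. Our Contributions

#### 1.1.1. PRIVATIZING AN ARBITRARY ESTIMATOR

**A Recombination Theorem** We feed the estimator random linear combinations of the records and average its answers. This leaves its expectation unchanged. We prove that it also spreads the influence almost evenly over the records, however irregular the estimator is (Theorem 1).

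**An Optimal Reduction** We deduce that $\tilde O((n+\sqrt{nd})/\epsilon)$ records suffice (Theorem 3). This improves on sample-and-aggregate by a factor of $\sqrt{\min(n,d)}$, and assumes nothing about $\mathcal A$ beyond (1). The bound is tight up to logarithms in $n$, $d$ and $\epsilon$ simultaneously, and it fails for general distributions (Theorem 4).

#### 1.1.2. STRUCTURED REGRESSION

If the parameter can be recovered from $m$ random linear measurements, then $m$ replaces $d$ (Theorem 5). A regression algorithm is itself such a recovery procedure, with $m=n$. We therefore use it twice, once to learn and once to decode. The resulting sample size $\tilde O(n/\epsilon)$ has no further dependence on the ambient dimension (Theorem 6).

These results have limits. The accuracy guarantees need exactly Gaussian data and a known bound $\alpha$. The running times are large polynomials. For a specific problem and small $\epsilon$, a specialized algorithm may avoid multiplying $n$ by $1/\epsilon$, although no efficient black-box method can.

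**Structure of this paper** Section 2 presents the reduction and its optimality, and Section 3 treats structured problems. Appendix A fixes parameters and lists standard facts. Appendices B–E contain the proofs.

## 2. Differentially Private Black-box Estimation

### 2.1. Tool: A recombination theorem for Gaussian estimators

Fix an integer $\ell\ge2$, and put $B=64\ell^3$ and $\nu=nB$. View a dataset $Z$ of $\nu$ records as $B$ matrices $Z_1,\dots,Z_B\in\mathbb R^{n\times p}$. Draw independent uniform signs $u_1,\dots,u_{B/2}$ and set

$$a_{2j-1}=\frac{1+u_j\sqrt{B-1}}{B},\qquad a_{2j}=\frac{1-u_j\sqrt{B-1}}{B}. \tag{2}$$

Then $\sum_b a_b=\sum_b a_b^2=1$. Let $\mathrm{Mix}(Z)$ be the matrix $\sum_b a_bZ_b$ with its rows in uniformly random order.

**Theorem 1 (Recombination)** *Let $P$ be Gaussian and $Z\sim P^\nu$. Then $\mathrm{Mix}(Z)\sim P^n$.*

*Let $f$ be any bounded randomized estimator with $\mathbb E_{W\sim P^n}\|f(W)-\theta\|_2^2\le v^2$. Define $F(Z)=\mathbb E[f(\mathrm{Mix}(Z))\mid Z]$. If $Z'$ is obtained from $Z$ by redrawing any one fixed record from $P$, then*

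$$\Pr\Big[\|F(Z)-F(Z')\|_2>\frac{8v}{\sqrt\nu}\Big]\le2\nu e^{-\ell}.$$

The proof is in Appendix B. Mixing damps the high Hermite degrees of $f$, symmetry divides the low degrees evenly among the records, and hypercontractivity controls their tails. Subsampling alone would not suffice.

**Example 1** *Let $f$ indicate whether some record lies in a fixed set of probability $1/n$. Average $f$ over all $n$-subsets of $nB$ records. About $B$ records lie in the set, and each has influence of order $1/B$. For large $n$ this is far above $1/\sqrt{nB}$.*

### 2.2. Application: Private Estimation from a Black Box

Theorem 1 concerns typical data, while privacy concerns all data. Algorithm 1 therefore tests stability at random places and discards a few records that account for all failed tests.

The records are arranged in a $\nu\times L$ array. A *transversal* $t\in[L]^\nu$ picks one position in each row, giving a dataset $\mathcal D_t$ of $\nu$ records. We write $t^{i\to j}$ for $t$ with its $i$-th entry changed to $j$. The *support* of a triple $(t,i,j)$ consists of the positions in $t$ together with $(i,j)$.

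---

**Algorithm 1** Mix and Release (Mix-Rel)

**Require:** $N$ records, a black box $\mathcal A$, a radius $\alpha$, a noise level $\eta$, and $\epsilon,\delta,\ell$. The other parameters are set in Appendix A.

1. **Subsample.** Draw $N_0$ records without replacement, in random order. Form $4k$ blocks of $n$ records and put the rest in a $\nu\times L$ array.
2. **Locate.** Run $\mathcal A$ on each block. Tile $\mathbb R^d$ by a uniformly shifted grid of side $2000d\alpha$, and let $c$ be the largest number of answers in one cell. If $c+\mathrm{Lap}(2)<3k$, return $\bot$. Otherwise let $\Pi$ be the projection onto the ball of radius $R$ about the center of a fullest cell. Put $\phi=\Pi\circ\mathcal A\circ\mathrm{Mix}$.
3. **Test.** Draw $M$ independent uniform triples $(t,i,j)$. For each, average $T$ runs of $\phi$ on $\mathcal D_t$ and $T$ runs on $\mathcal D_{t^{i\to j}}$. The test *fails* if the two averages are more than $3\tau/2$ apart.
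4. **Cover.** By linear programming, find the least total weight $\lambda$ of a nonnegative weighting of positions that gives weight at least $1$ to the support of each failed test. If $\lambda+\mathrm{Lap}(2)>k$ or $\lambda>2k$, return $\bot$. Otherwise greedily choose a set $H$ of positions meeting all these supports.
5. **Release.** Let $\hat\mu$ be the average of $\phi(\mathcal D_t)$ over $T$ independent uniform transversals avoiding $H$. Return $\hat\mu+\zeta$, where $\zeta\sim\mathcal N(0,\eta^2I_d)$.

---

From now on, $k=\lceil2\ln(10^4/\delta)\rceil$.

**Theorem 2 (Private Estimation via Recombination)** *There is an absolute constant $C$ with the following property. Let $0<\eta\le\alpha$, and let $\ell\ge C\ln(ndk\alpha/\eta)$ be an integer. Algorithm 1 uses*

$$N=O\Big(\frac{nk\ell^4+(\alpha/\eta)\sqrt n\,k^{3/2}\ell^{5/2}}{\epsilon}\Big)$$

*records and runs in time polynomial in $N$, $p$ and $d$. Moreover:*

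1. *It is $(\epsilon,\delta)$-differentially private for every $\mathcal A$.*
2. *Suppose the records are i.i.d. from a Gaussian $P$ and $\Pr_{W\sim P^n}[\|\mathcal A(W)-\theta\|_2>\alpha]\le e^{-\ell}$. Then with probability at least $0.99$ the output equals*
$$\frac1T\sum_{j=1}^T\mathcal A(W_j)+\zeta .$$
*Here $T\le10^{-3}e^\ell$, each $W_j$ has law $P^n$, the $W_j$ are generated by a rule that does not involve $\mathcal A$, and $\zeta$ is independent of the sum.*

Appendix C contains the proof. The idea for privacy is that once $H$ is removed, almost every one-record change is harmless. Removing a few more records then barely moves the average. Runs on neighboring datasets can thus be compared through the records that both of them keep.

#### 2.2.1. UTILITY ANALYSIS

Let $\|\cdot\|$ be a known, efficiently computable norm on $\mathbb R^d$. For $g\sim\mathcal N(0,I_d)$, put

$$c_1=\sup_{x\ne0}\|x\|_2/\|x\|,\qquad c_2=\mathbb E\|g\|,\qquad d_*=(c_1c_2)^2.$$

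Then $d_*\le d$ for the Euclidean norm and $d_*\le2d\ln(2d)$ for the maximum norm. For the operator norm on square matrices with $d$ entries, $d_*\le4d$.

**Theorem 3 (Every estimator can be made private)** *There is a polynomial-time algorithm, $(\epsilon,\delta)$-differentially private for every black box $\mathcal A$, that uses*

$$N=O\Big(\frac{nk\ell^5+\sqrt{nd_*}\,k^{3/2}\ell^3}{\epsilon}\Big),\qquad \ell=O(\log(nd_*k)),$$

*records. If they are i.i.d. from a Gaussian $P$ for which (1) holds, then its output is within $4\alpha$ of $\theta$ with probability at least $0.9$.*

The proof is in Appendix D.1. Gaussian mean estimation has $n\asymp d/\alpha^2$, so the second term becomes the familiar $d/(\alpha\epsilon)$. Covariance estimation in operator norm has $n\asymp p$ and $d=p^2$, so it becomes the familiar $p^{3/2}/\epsilon$. Theorem 3 shows that both are instances of one formula, which holds for every estimator.

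#### 2.2.2. OPTIMALITY

A *$c$-reduction* for a class of distributions is an algorithm with two properties. It is $(\epsilon,\delta)$-differentially private for every $\mathcal A$. It also has Euclidean error at most $c\alpha$ with probability at least $0.9$ whenever $P$ is in the class and (1) holds in that norm.

**Theorem 4 (Lower bounds)** *Let $c\ge1$ and $\delta\le\epsilon/(100\sqrt d)$. Consider a $c$-reduction that uses $N$ records.*

1. *For Gaussians with $p=d$, we have $N\ge\sqrt{nd}/(240c\epsilon)$.*
2. *For Gaussians with $p\ge C'(N^2+n)$, where $C'$ is an absolute constant, a reduction making at most $Q\ge1$ calls has $N\ge n/(2\epsilon\ln(2Q))$.*
3. *For arbitrary distributions with $p=d$, we have $N\ge n\sqrt d/(720c\epsilon)$.*

The proof is in Appendix E. Parts 1 and 3 follow from the standard fingerprinting argument (Bun et al., 2014; Kamath et al., 2019; Cai et al., 2021). Part 2 adapts the argument of Steinke and Steinke (2026) to Gaussian data, where a reduction may also query combinations of records.

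## 3. Privacy preserving regression with arbitrary structure

Suppose now that $\theta$ lies in or near a known set $\Theta\subseteq\mathbb R^d$. All distances in this section are Euclidean.

**Definition 2 (Decoder)** *An $(m,\kappa)$-decoder for $\Theta$ at scale $\alpha$ receives a standard Gaussian matrix $X\in\mathbb R^{m\times d}$ and the vector $y=X\vartheta+\mathcal N(0,\alpha^2I_m)$. For every fixed $\vartheta$ within $4\alpha$ of a point of $\Theta$, it returns a vector within $\kappa\alpha$ of $\vartheta$ with probability at least $2/3$.*

We privately label a synthetic design and then solve the synthetic regression problem. The usual majority boosting is recalled as (F5) in Appendix A.

---

**Algorithm 2** Meta-algorithm for structured estimation

1. Let $\mathcal A_1$ be $\mathcal A$ boosted over $18(\ell+6)$ disjoint samples. Draw a standard Gaussian matrix $X$ with $m'=90m+2(\ell+6)$ rows and $d$ columns.
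2. Run Mix-Rel on the black box $W\mapsto X\mathcal A_1(W)$, with radius $6\alpha\sqrt{m'}$ and noise level $\alpha$. Call the result $y$, and return $\bot$ if $y=\bot$.
3. Return the output of the decoder, boosted over $90$ disjoint groups of $m$ rows of $(X,y)$.

---

**Theorem 5 (Structured parameters)** *Suppose $\Theta$ has an $(m,\kappa)$-decoder at scale $\alpha$. For a suitable $\ell=O(\log(nmk))$, Algorithm 2 is $(\epsilon,\delta)$-differentially private, runs in polynomial time, and uses*

$$N=O\Big(\frac{nk\ell^5+\sqrt{n(m+\ell)}\,k^{3/2}\ell^3}{\epsilon}\Big)$$

*records. If $P$ is Gaussian, (1) holds, and $\theta$ is within $\alpha$ of a point of $\Theta$, then the error is at most $3(\kappa+1)\alpha$ with probability at least $0.9$.*

The proof is in Appendix D.2. Neither $p$ nor $d$ appears in the sample size.

### 3.1. Case Study: Linear Regression

A record is now a pair $(x,\langle x,\theta^*\rangle+w)$, where $x\sim\mathcal N(0,\Sigma)$ lies in $\mathbb R^p$ and $w$ is independent centered Gaussian noise. Such a pair is jointly Gaussian. Let $\Theta\subseteq\mathbb R^p$ be any set, and let $\mathcal S$ be any class of covariance matrices containing the identity.

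**Assumption 1 (Nonprivate guarantee)** *There are numbers $0<\rho\le1\le\kappa$ such that $\mathcal A$, given $\sigma>0$, $\xi\ge0$ and $n$ records, has error at most $\rho\sigma+\kappa\xi$ with probability at least $2/3$ whenever:*

1. *$\Sigma\in\mathcal S$;*
2. *the noise variance is at most $\sigma^2$;*
3. *$\theta^*$ is within $\xi$ of a point of $\Theta$.*

This is the usual form of a recovery guarantee: a noise term plus an approximation term. For sparse vectors and well-conditioned designs, $\rho$ is of order $\sqrt{s\log p/n}$ and $\kappa$ is a constant.

**Theorem 6 (Matching any nonprivate algorithm)** *Under Assumption 1, there is an $(\epsilon,\delta)$-differentially private algorithm with error at most $18\kappa(\rho\sigma+\kappa\xi)$, with probability at least $0.9$, on the same instances. It uses*

$$N=O\Big(\frac n\epsilon\,k^{3/2}\log^5(nk)\Big)$$

*records, and it runs in polynomial time if $\mathcal A$ does.*

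The proof is in Appendix D.3. The set $\Theta$ need not be convex or admit an efficient projection, and $\mathcal A$ need not minimize any objective.

### 3.2. Further Consequences

Many structures have a decoder that does not depend on $\mathcal A$.

**Proposition 7** *Let $r$ be a norm whose descent cone at every point of $\Theta$ has Gaussian width at most $\omega$. Then minimizing $r(x)$ subject to $\|Xx-y\|_2\le13\alpha\sqrt m$ is an $(m,56)$-decoder for some $m=O(\omega^2+1)$.*

This follows from known results; see Appendix D.4. One may take $\omega^2=O(s\log(ed/s))$ for $s$-sparse vectors, and $\omega^2=O(rp)$ for $p\times p$ matrices of rank $r$ (Chandrasekaran et al., 2012). For these structures, Theorem 5 needs only (1).

Table 1 gives examples at constant accuracy, with eigenvalues and eigengaps bounded by constants. In each row $m=O(n)$.

| Problem | Efficient nonprivate $n$ | Efficient private $N$ |
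|---|---|---|
| $s$-sparse regression | $O(s\log p)$ | $\tilde O(s\log p/\epsilon)$ |
| Rank-$r$ trace regression | $O(rp)$ | $\tilde O(rp/\epsilon)$ |
| $s$-sparse PCA | $O(s^2\log p)$ (Vu et al., 2013) | $\tilde O(s^2\log p/\epsilon)$ |
| Precision matrix with $s$ off-diagonal nonzeros, Frobenius error | $O((p+s)\log p)$ (Rothman et al., 2008) | $\tilde O((p+s)/\epsilon)$ |

*Table 1: Consequences of Theorem 5 for Gaussian data.*

For sparse PCA, the parameter is the projector onto the leading eigenvector, which has at most $s^2$ nonzero entries. The $s^4$ bound of Kumar et al. (2026) allows sub-Gaussian data but also assumes that the covariance has sparse rows. Ours requires Gaussian data and does not need sparse rows.

## Appendix A. Notation

We use exact real arithmetic and exact sampling. A call to a black box counts as one step, and each call uses fresh coins. The notation $\tilde O$ hides powers of the logarithm of its argument and of $\log(1/\delta)$.

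The parameters of Algorithm 1 are

$$\nu=64\ell^3n,\quad R=2000d^{3/2}\alpha,\quad \tau=\frac{16\alpha}{\sqrt\nu},\quad K=2k\ell,\quad L=6K+\Big\lceil\frac{52K\sqrt k\,\tau}{\eta}\Big\rceil,$$

$$\gamma=\frac{\tau}{4R\nu L},\quad M=\Big\lceil\frac2\gamma\big(K\ln(\nu L+1)+k\big)\Big\rceil,\quad T=\Big\lceil4(k+\ell)\frac{R^2L^2}{\tau^2}\Big\rceil,$$

$$N_0=4kn+\nu L,\qquad N=\lceil2N_0/\epsilon\rceil,\qquad \delta_0=e^{-k/2}\le10^{-4}\delta .$$

Each of $k,\nu,L,M,T$ and $R/\alpha$ is at most a fixed polynomial in $\ell$ and $ndk\alpha/\eta$. So if the constant $C$ in Theorem 2 is large enough,

$$\big(4k+4M\nu+T+R^2/\alpha^2\big)\,e^{-\ell}\le10^{-3}. \tag{3}$$

Call two distributions *$(\epsilon,\delta)$-close* if they satisfy the inequality of Definition 1 in both directions. We use five standard facts.

**(F1)** If $|x-x'|\le1$, then $x+\mathrm{Lap}(2)$ and $x'+\mathrm{Lap}(2)$ are $(\frac12,0)$-close. Also $\Pr[\mathrm{Lap}(2)\ge k-1]\le\delta_0$.

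**(F2)** If $2\sqrt k\,\|x-x'\|_2\le\eta$, then $\mathcal N(x,\eta^2I)$ and $\mathcal N(x',\eta^2I)$ are $(\frac12,1.25\delta_0)$-close (Dwork and Roth, 2014, Theorem A.1).

**(F3)** Running a $(1,\delta)$-private algorithm on a random fraction $q$ of the records, drawn without replacement, is $(\ln(1+q(e-1)),q\delta)$-private (Balle et al., 2018).

**(F4)** The average of $T$ i.i.d. vectors in a ball of radius $R$ is within $\tau/L$ of its mean, except with probability $e^{-k-\ell}$. Indeed, by McDiarmid's inequality the distance exceeds $R(1+\sqrt{2x})/\sqrt T$ with probability at most $e^{-x}$.

**(F5)** To *boost* an estimator satisfying (1), run it on $r$ disjoint samples. Return an answer that is within $2\alpha$ of more than half of the answers, or any answer if none qualifies. By Hoeffding's inequality, more than half are within $\alpha$ of $\theta$ except with probability $e^{-r/18}$. In that case the result is within $3\alpha$ of $\theta$.

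## Appendix B. Stability via Recombination

Write $P=\mathcal N(\mu,\Sigma)$ and $Z_b=\mathbf 1\mu^T+G_b\Sigma^{1/2}$, where the $G_b$ are independent standard Gaussian matrices. Since $\sum_ba_b=1$,

$$\sum_ba_bZ_b=\mathbf 1\mu^T+G^a\Sigma^{1/2},\qquad G^a=\sum_ba_bG_b .$$

Since $\|a\|_2=1$, the matrix $G^a$ is standard Gaussian for every fixed $a$. This proves the first assertion of Theorem 1.

Let $g(G)$ be the expectation of $f$ on $\mathbf 1\mu^T+G\Sigma^{1/2}$, taken over a random row order and the coins of $f$. Then $F=\mathbb E_a\,g(G^a)$.

For a vector-valued function $h$ of standard Gaussian variables, let $h_j$ be its component of Hermite degree $j$. Write $\|h\|_{L^q}=(\mathbb E\|h\|_2^q)^{1/q}$. By Jensen's inequality, $\sum_{j\ge1}\|g_j\|_{L^2}^2\le v^2$. We use three classical facts (Janson, 1997).

- Substituting orthonormal linear forms for the variables preserves the Hermite degree.
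- If $G,G'$ are jointly Gaussian, each standard, with cross-covariance $\varrho I$, then $\mathbb E\langle h_j(G),h_j(G')\rangle=\varrho^j\|h_j\|_{L^2}^2$.
- (Hypercontractivity.) For $q\ge2$, $\|h_j\|_{L^q}\le(q-1)^{j/2}\|h_j\|_{L^2}$. The vector case follows from the scalar theorem, because the noise operator $U$ satisfies $\|Uh\|_2\le U\|h\|_2$ pointwise.

**Claim 8** *Let $a,a'$ be independent draws from (2). For $j\ge1$,*

$$\|F_j\|_{L^2}^2=\mathbb E\langle a,a'\rangle^j\,\|g_j\|_{L^2}^2\qquad\text{and}\qquad\mathbb E|\langle a,a'\rangle|^j\le(4j/B)^{j/2}.$$

**Proof** The first fact gives $F_j=\mathbb E_a\,g_j(G^a)$. The cross-covariance of $G^a$ and $G^{a'}$ is $\langle a,a'\rangle I$, so the second fact gives the identity. Next,

$$\langle a,a'\rangle=\frac1B+\frac{2(B-1)}{B^2}\sum_{i\le B/2}u_iu_i' .$$

By Khintchine's inequality, the sum has $L^j$ norm at most $\sqrt{jB/2}$. Hence $\langle a,a'\rangle$ has $L^j$ norm at most $1/B+\sqrt{2j/B}\le2\sqrt{j/B}$. ∎

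Let $\Delta=F(Z)-F(Z')$, viewed as a function of all the underlying Gaussian variables, including the redrawn row.

**Claim 9** *For $j\ge1$, we have $\|\Delta_j\|_{L^2}^2\le(2j/\nu)\|F_j\|_{L^2}^2$.*

**Proof** Expand $F_j$ in the orthonormal Hermite basis. Then $\|\Delta_j\|_{L^2}^2$ is twice the total squared norm of the coefficients of those basis elements that involve the redrawn record. A basis element of degree $j$ involves at most $j$ records. So the sum of $\|\Delta_j\|_{L^2}^2$ over the $\nu$ choices of record is at most $2j\|F_j\|_{L^2}^2$.

The function $F$ is unchanged by permuting the rows of all the $Z_b$ in the same way, by swapping $Z_{2i-1}$ with $Z_{2i}$, and by permuting these pairs. These symmetries act transitively on the records, so all $\nu$ terms are equal. ∎

**Proof of Theorem 1** We have $\Delta_0=0$. For $1\le j\le\ell$, hypercontractivity and the two claims give

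$$\|\Delta_j\|_{L^\ell}\le\ell^{j/2}\sqrt{\frac{2j}\nu}\Big(\frac{4j}B\Big)^{j/4}v\le\sqrt{2j}\;2^{-j}\frac v{\sqrt\nu},$$

because $4j\ell^2/B\le1/16$. By Cauchy–Schwarz, $\sum_{j\ge1}\sqrt{2j}\,2^{-j}\le2$. So $\|\Delta_{\le\ell}\|_{L^\ell}\le2v/\sqrt\nu$, and Markov's inequality gives

$$\Pr\big[\|\Delta_{\le\ell}\|_2>2ev/\sqrt\nu\big]\le e^{-\ell}.$$

For the remaining degrees, use $|\langle a,a'\rangle|\le1$ and Claim 8:

$$\|\Delta_{>\ell}\|_{L^2}^2\le4\|F_{>\ell}\|_{L^2}^2\le4v^2\,\mathbb E|\langle a,a'\rangle|^\ell\le4v^2(4\ell)^{-\ell}.$$

Thus $\Pr[\|\Delta_{>\ell}\|_2>2v/\sqrt\nu]\le\nu(4\ell)^{-\ell}$. The theorem follows, since $2e+2<8$ and $e^{-\ell}+\nu(4\ell)^{-\ell}\le2\nu e^{-\ell}$. ∎

## Appendix C. Proof of Theorem 2

The bounds on sample size and running time follow by substituting the parameters of Appendix A.

### C.1. Privacy

By (F3) with $q\le\epsilon/2$, it suffices to show that Steps 2–5 are $(1,\delta)$-private. The blocks and the array are disjoint, so there are two cases.

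**The changed record is in a block.** Fix the grid and the coins of $\mathcal A$. The count $c$ changes by at most $1$. If both datasets select the same cell, (F1) shows that the outcomes of Step 2 are $(\frac12,0)$-close.

Otherwise $c\le2k+1$ for both datasets, since a cell with $2k+2$ answers on one holds a strict majority on the other. Both runs then return $\bot$ except with probability $\delta_0$. In either case, the later steps are postprocessing.

**The changed record is in the array.** Condition on the outcome of Step 2. This fixes $\phi$, whose values lie in a ball of radius $R$. Let $F(Z)=\mathbb E\,\phi(Z)$, with the expectation over coins only. Call a triple $(t,i,j)$ *long* if

$$\|F(\mathcal D_t)-F(\mathcal D_{t^{i\to j}})\|_2>2\tau .$$

Call a set $H$ of positions *safe for $\mathcal D$* if a uniform triple has probability at most $\gamma$ of being long with support disjoint from $H$.

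**Claim 10** *Fix the coins of Step 3. The value $\lambda$ differs by at most $1$ between neighbors. If $\lambda\le2k$, the greedy set satisfies $|H|\le K$.*

**Proof** A test can change its outcome only if its support contains the changed position. Adding weight $1$ there turns a feasible weighting for one dataset into a feasible weighting for the other.

Suppose $\lambda\le2k$. Averaging with the optimal weights shows that, for any collection of failed tests, some position meets at least a $1/(2k)$ fraction of their supports. After $K$ greedy steps, at most $Me^{-\ell}$ supports remain unmet. This is less than $1$ by (3). ∎

**Claim 11** *Fix $\mathcal D$. Except with probability $e^{-k}$ over Step 3, every set of at most $K$ positions that meets the supports of all failed tests is safe for $\mathcal D$.*

**Proof** By (F4) and $L\ge6$, a test on a long triple fails with probability at least $1/2$. So for a fixed unsafe set, each test independently has probability at least $\gamma/2$ of failing with support disjoint from that set. There are at most $(\nu L+1)^K$ sets, and $(\nu L+1)^Ke^{-M\gamma/2}\le e^{-k}$. ∎

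For a set $J$ of fewer than $L$ positions, let $\mu_J(\mathcal D)$ be the mean of $F(\mathcal D_t)$ over transversals avoiding $J$.

**Claim 12** *If $H$ is safe for $\mathcal D$, $H\subseteq H^+$ and $|H^+|\le2K+1$, then*

$$\|\mu_H(\mathcal D)-\mu_{H^+}(\mathcal D)\|_2\le6\tau\,|H^+\setminus H|/L .$$

**Proof** Add the positions one at a time. Consider $H\subseteq J$ and $J'=J\cup\{(i,j)\}\subseteq H^+$, with $(i,j)\notin J$. Note that $|J'|\le L/2$.

Let $t$ be uniform among transversals avoiding $J'$. A uniform transversal avoiding $J$ uses $(i,j)$ with probability at most $2/L$. Given that it does, it is distributed as $t^{i\to j}$. Given that it does not, it is distributed as $t$. Therefore

$$\|\mu_J-\mu_{J'}\|_2\le\frac2L\Big(2\tau+2R\Pr_t[(t,i,j)\text{ is long}]\Big).$$

A uniform triple has this particular pair $(i,j)$ and a transversal avoiding $J'$ with probability at least $1/(2\nu L)$. The support of every such triple is disjoint from $H$. Safety thus gives $\Pr_t[(t,i,j)\text{ is long}]\le2\nu L\gamma=\tau/(2R)$. So each added position moves the mean by at most $6\tau/L$. ∎

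Now fix neighbors $\mathcal D,\mathcal D'$. Give the two runs the same coins, apart from the Laplace noise in Step 4 and $\zeta$. These coins determine $\lambda$ and, when $\lambda\le2k$, also $H$ and $\hat\mu$. Primes will denote the run on $\mathcal D'$.

Call the coins *good* if, for both datasets, the conclusion of Claim 11 holds and $\|\hat\mu-\mu_H\|_2\le\tau/L$ whenever $\lambda\le2k$. Step 5 uses fresh coins, so (F4) applies to it. The coins are therefore good except with probability $4e^{-k}\le\delta_0$. Fix good coins.

If $\max(\lambda,\lambda')>2k$, then both values exceed $2k-1$. By (F1), each run returns $\bot$ except with probability $\delta_0$.

Otherwise let $H^+$ consist of $H$, $H'$ and the changed position. Then $\mu_{H^+}(\mathcal D)=\mu_{H^+}(\mathcal D')$. Applying Claim 12 to both datasets,

$$\|\hat\mu-\hat\mu'\|_2\le\frac{(12(K+1)+2)\tau}{L}\le\frac{26K\tau}L\le\frac\eta{2\sqrt k}.$$

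By (F1), (F2) and composition, the outputs are $(1,3\delta_0)$-close.

Averaging over the coins gives $(1,4\delta_0)$-closeness, and $4\delta_0\le\delta$. ∎

### C.2. Utility

The subsampled records are i.i.d. from $P$. The ball of radius $\alpha$ about $\theta$ lies in one grid cell except with probability $d\cdot2\alpha/(2000d\alpha)=10^{-3}$. All $4k$ answers in Step 2 lie in this ball except with probability $4ke^{-\ell}$. In that case $c=4k$, and Step 2 returns $\bot$ with probability at most $\delta_0$.

Condition on this successful outcome, which is independent of the array. The projection $\Pi$ then fixes the ball of radius $\alpha$ about $\theta$. For $f=\Pi\circ\mathcal A$, inequality (3) gives

$$\mathbb E\|f(W)-\theta\|_2^2\le\alpha^2+4R^2e^{-\ell}\le4\alpha^2 .$$

Apply Theorem 1 with $v=2\alpha$, so that $8v/\sqrt\nu=\tau$. In each test, the two datasets are either equal or distributed as $(Z,Z')$. So their $F$-values are within $\tau$ except with probability $2\nu e^{-\ell}$.

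By (F4) and $L\ge6$, each test therefore fails with probability at most $4\nu e^{-\ell}$. Except with probability $4M\nu e^{-\ell}+\delta_0$, no test fails and Step 4 passes with $H=\emptyset$.

Define $W_1,\dots,W_T$ to be the mixed datasets that the coins of Step 5 would generate for $H=\emptyset$. This definition does not involve $\mathcal A$, and each $W_j$ has law $P^n$ by Theorem 1. Except with probability $Te^{-\ell}$, every $\mathcal A(W_j)$ is within $\alpha$ of $\theta$, so $\Pi$ leaves it unchanged. The output is then as claimed.

By (3), the failure probabilities sum to at most $0.002+2\delta_0<0.01$. ∎

## Appendix D. Utility Guarantees

### D.1. Proof of Theorem 3

Boost $\mathcal A$ over $18\ell$ samples to obtain $\mathcal A_1$. By (F5), except with probability $e^{-\ell}$, its error is at most $3\alpha$ in $\|\cdot\|$, and hence at most $3c_1\alpha$ in the Euclidean norm.

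Apply Theorem 2 to $\mathcal A_1$ with sample size $18\ell n$, radius $3c_1\alpha$ and $\eta=\alpha/(100c_2)$. The ratio of radius to noise level is $300\sqrt{d_*}$. Since $\sqrt{d_*}\ge\mathbb E\|g\|_2\ge\sqrt{2d/\pi}$, this ratio exceeds $1$, and some $\ell=O(\log(nd_*k))$ meets the hypothesis of Theorem 2. This gives privacy and the stated sample size.

All the $\mathcal A_1(W_j)$ are within $3\alpha$ of $\theta$ except with probability $Te^{-\ell}\le10^{-3}$. By convexity, so is their average. By Markov's inequality, $\|\zeta\|\le\alpha$ except with probability $0.01$. The total failure probability is at most $0.021$. ∎

### D.2. Proof of Theorem 5

For each fixed $X$, apply Theorem 2 with sample size $18(\ell+6)n$, output dimension $m'$, and ratio $6\sqrt{m'}$ of radius to noise level. Some $\ell=O(\log(nmk))$ meets its hypothesis, which gives the stated sample size. The matrix $X$ is independent of the data and Step 3 is postprocessing, so Algorithm 2 is private.

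For a fixed vector $x$, Gaussian concentration gives $\Pr[\|Xx\|_2>2\sqrt{m'}\|x\|_2]\le e^{-m'/2}$. Together with (F5), this yields

$$\Pr_{X,W}\big[\|X\mathcal A_1(W)-X\theta\|_2>6\alpha\sqrt{m'}\big]\le2e^{-\ell-6}\le0.005\,e^{-\ell}.$$

By Markov's inequality, the hypothesis of part 2 of Theorem 2 holds, with target $X\theta$, for all $X$ outside a set of probability $0.005$. So except with probability $0.015$, the vector $y$ equals

$$y^*=X\bar\theta+\zeta,\qquad\bar\theta=\frac1T\sum_j\mathcal A_1(W_j),\qquad\zeta\sim\mathcal N(0,\alpha^2I_{m'}).$$

The $W_j$ do not depend on the black box, and $\mathcal A_1$ does not depend on $X$. Hence $\bar\theta$, $X$ and $\zeta$ are independent.

Except with probability $10^{-3}$, we have $\|\bar\theta-\theta\|_2\le3\alpha$, so $\bar\theta$ is within $4\alpha$ of a point of $\Theta$. Given such a $\bar\theta$, the $90$ groups of rows of $(X,y^*)$ are independent valid inputs for the decoder. By (F5), the boosted decoder is then within $3\kappa\alpha$ of $\bar\theta$, except with probability $e^{-5}$.

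The total failure probability is below $0.03$, and the triangle inequality completes the proof. ∎

### D.3. Proof of Theorem 6

Let $\alpha=\rho\sigma+\kappa\xi$, so that $\alpha\ge\xi$. With inputs $(\sigma,\xi)$, the algorithm $\mathcal A$ satisfies (1), and $\theta^*$ is within $\alpha$ of a point of $\Theta$.

Now give $\mathcal A$ the inputs $(\alpha,4\alpha)$ instead. Since $I\in\mathcal S$, it solves the instances in Definition 2 with $m=n$ and error at most $\rho\alpha+4\kappa\alpha\le5\kappa\alpha$. It is therefore an $(n,5\kappa)$-decoder.

Theorem 5 gives error at most $3(5\kappa+1)\alpha\le18\kappa\alpha$, with the stated sample size. ∎

### D.4. Proof of Proposition 7

Fix $\theta_0\in\Theta$ within $4\alpha$ of $\vartheta$. We use the following result (Chandrasekaran et al., 2012; Tropp, 2015, Corollary 3.5). With probability at least $1-e^{-t^2/2}$ over $X$, whenever $\|y-X\theta_0\|_2\le b$, every minimizer of $r(x)$ subject to $\|Xx-y\|_2\le b$ is within $2b/(\sqrt{m-1}-\omega-t)_+$ of $\theta_0$.

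Here $\mathbb E\|y-X\theta_0\|_2^2\le17\alpha^2m$. So the choice $b=13\alpha\sqrt m$ is valid except with probability $17/169$. Take $t=3$, and choose $m=O(\omega^2+1)$ so that the denominator is at least $\sqrt m/2$. With probability above $2/3$, the minimizer is within $52\alpha$ of $\theta_0$, and hence within $56\alpha$ of $\vartheta$. ∎

## Appendix E. Proof of Theorem 4

### E.1. Parts 1 and 3

**Lemma 13** *Let each record be drawn from $\mathcal N(\mu,\sigma^2I_d)$ with probability $q$, and be the zero vector otherwise. Suppose an $(\epsilon,\delta)$-private algorithm, with $\delta\le\epsilon/\sqrt d$, estimates every $\mu$ to within $b\sqrt d$ with probability at least $0.9$ from $N$ records. Then $N\ge\sigma\sqrt d/(120bq\epsilon)$.*

**Proof** Draw $\mu\sim\mathcal N(0,t^2I_d)$ with $t=20b$. Let $u$ be the output scaled to unit length, or a fixed unit vector if that is undefined. On success, $\langle u,\mu\rangle\ge\|\mu\|_2-2b\sqrt d$. In all cases, $\langle u,\mu\rangle\ge-\|\mu\|_2$. Since $\mathbb E\|\mu\|_2\ge t\sqrt{2d/\pi}$,

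$$\mathbb E\langle u,\mu\rangle\ge0.8\,\mathbb E\|\mu\|_2-2b\sqrt d\ge t\sqrt d/2 .$$

Let $S_i=\mathbf 1[z_i\ne0](z_i-\mu)/\sigma^2$ be the score of record $z_i$. Differentiating under the integral and then integrating by parts in $\mu$ gives

$$\sum_i\mathbb E\langle u,S_i\rangle=\mathbb E\,\mathrm{div}_\mu\mathbb E[u\mid\mu]=t^{-2}\,\mathbb E\langle u,\mu\rangle\ge\frac{\sqrt d}{40b}.$$

Condition on $z_i\neq0$, and write $z_i=\mu+\sigma g$. Let $u'$ be the normalized output when $z_i$ is replaced by zero. Then $u'$ is independent of $g$, so $\langle u',g\rangle$ is standard normal.

For fixed data, apply privacy to the positive and negative parts of $\langle u,g\rangle$, both of which are at most $\|g\|_2$. Taking expectations gives

$$\mathbb E\langle u,g\rangle\le\frac{e^\epsilon-e^{-\epsilon}}{\sqrt{2\pi}}+2\delta\sqrt d\le3\epsilon .$$

Hence $\mathbb E\langle u,S_i\rangle\le3q\epsilon/\sigma$, and the lemma follows. ∎

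Take $\alpha=2\sqrt d$ and $b=2c$. For part 1, let $q=1$ and $\sigma=\sqrt n$. The sample mean satisfies (1) by Markov's inequality. For part 3, let $\sigma=1$ and $q=\min(1,3/n)$. The first nonzero record satisfies (1), since $\frac34(1-e^{-3})>\frac23$. Lemma 13 gives both bounds. ∎

### E.2. Part 2

We use only the first output coordinate, and fix $\alpha<1/(2c)$. For a unit vector $u\in\mathbb R^p$, let $\mathcal A_u$ return $0$ if its input consists of $n$ linearly independent vectors orthogonal to $u$, and $1$ otherwise.

Almost surely, $\mathcal A_u$ returns $0$ on samples from $P_u=\mathcal N(0,I-uu^T)$ and $1$ on samples from $P_*=\mathcal N(0,I)$. Say that the reduction *accepts* if its output exceeds $1/2$. With black box $\mathcal A_u$, it accepts with probability at most $0.1$ under $P_u^N$ and at least $0.9$ under $P_*^N$.

Let $h=\lfloor1/\epsilon\rfloor$. By group privacy, replacing at most $h$ records of a sample from $P_u^N$ leaves the acceptance probability at most $e(0.1+h\delta)<0.3$. In particular, $N>h$.

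Consider the following *hybrid* experiment. Choose $u$ uniformly, and choose a uniform set $J$ of $h$ indices. Draw the records in $J$ from $P_*$ and the others from $P_u$. With black box $\mathcal A_u$, the reduction accepts this dataset $Z$ with probability below $0.3$.

**Step 1: The data hide $J$.** Given $J$, the records outside $J$ have a rotation-invariant joint law, which is therefore determined by the law of their Gram matrix. That matrix is Wishart with $p-1$ degrees of freedom, compared with $p$ under $P_*$.

By the Bartlett decomposition, the two laws differ only in at most $N$ independent variables, distributed as $\chi_j$ in one case and $\chi_{j+1}$ in the other, with $j\ge p-N$. The density ratio of such a pair is $x/\mathbb E\chi_j$, so its total variation distance is $O(j^{-1/2})$. For large $C'$, the pair $(Z,J)$ is thus within $0.01$ in total variation of a *product* experiment, in which $Z\sim P_*^N$ and $J$ is independent of $Z$.

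**Step 2: The constant black box.** Run the reduction with the black box that always answers $1$. If $Z\sim P_*^N$ and $u$ is uniform and independent of $Z$, then $\mathcal A_u$ almost surely agrees with every answer in this run. So the run accepts $P_*^N$ with probability at least $0.9$.

Call a query in this run *revealing* if it consists of $n$ linearly independent vectors in the span of the records outside $J$. The records are almost surely linearly independent. The expansions of $n$ independent vectors in their span involve at least $n$ records, and a revealing query requires $J$ to miss all of them. In the product experiment, each query is therefore revealing with probability at most $e^{-nh/N}$.

By Step 1, in the hybrid experiment the run accepts without making a revealing query with probability at least $0.89-Qe^{-nh/N}$.

**Step 3: Conclusion.** In the hybrid experiment, given $(Z,J)$, the vector $u$ is uniform among unit vectors orthogonal to the records outside $J$. So $\mathcal A_u$ almost surely answers $1$ on every query of this run that is not revealing. When no query is revealing, the run coincides with the run that uses $\mathcal A_u$.

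It follows that $0.3\ge0.89-Qe^{-nh/N}$, so $e^{nh/N}\le2Q$. Since $h\ge1/(2\epsilon)$, this gives $N\ge n/(2\epsilon\ln(2Q))$. ∎
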